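# The Price of Loop-Free Backpressure Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop-free backpressure, proposed by Rai, Li, Paschos and Modiano, confines backpressure routing to a directed acyclic graph (DAG) found by link reversals, and it lowers delay in their simulations. We determine the best worst-case delay guarantee that any choice of DAG can give. We consider a static $n$-node network with one commodity, i.i.d. arrivals of variance $\sigma^2$ and spare capacity $\epsilon$, where no policy has mean backlog below $Z^*=\sigma^2/(2\epsilon)$.

Every such network has a DAG on which backpressure has mean backlog at most $(n-1)Z^*$, plus a term that depends only on $n$ and the link capacities. The factor $n-1$ cannot be improved, even on networks where unrestricted backpressure is nearly optimal. At any fixed load, we give networks and bursty arrivals for which every algorithm that settles on a DAG has $(1-o(1))n$ times the backlog of unrestricted backpressure, or more. For any arrival distribution with positive variance and finite third moment, we give networks in heavy traffic on which the factor for the best DAG tends to exactly $n-1$. On these networks a smaller factor requires $\Omega(\epsilon^2)$ changes of DAG per slot, and this order suffices.

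## 1. Introduction

Backpressure routing [2] achieves the maximum throughput of a network without knowing the traffic, but it lets packets travel in loops. Rai, Li, Paschos and Modiano [1] remove the loops by giving each link a direction. Their loop-free backpressure (LFBP) algorithm runs backpressure on a DAG and reverses the links that enter the overloaded nodes, until the DAG supports the demand. Their theorems concern throughput, and the improvement in delay is shown by simulation. In this paper we ask whether a better choice of DAG could turn that improvement into a guarantee.

We show that it could not. A link used in both directions lets a relay return packets to the source when the source runs low. A directed link does not, so the relay keeps what it received while the source was congested. Many relays can then hold long queues while other routes are idle. We construct networks in which every DAG either has this defect or gives up capacity that it needs.

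Earlier analyses of backpressure delay study the queues that build up along long routes [4, 5]. Link reversal was introduced in [3] to maintain connectivity, and its running time was analyzed in [6]. For a fixed network with a single bottleneck, policies of backpressure type are optimal in heavy traffic in a workload sense [7, 8]. Those results do not cover our examples, in which either the load is fixed or the network changes with $\epsilon$.

The closest question we know of is the *price of orientation* of Arulselvan, Groß and Skutella [9], which concerns optimally controlled flows over time. With one source and one sink that price is one. With several sources or sinks, orienting the links can lengthen the time horizon by a factor $\Omega(n)$. Here one source and one sink suffice for a linear loss, because arrivals are random and forwarding follows backpressure.

Our proofs use the drift method with projections [10, 11]. The idea of controlling the total of the $k$ longest queues, used in Section 3, comes from adversarial routing [12, 13].

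All results are for a static network with one commodity and i.i.d. arrivals. Let $C$ be the largest total link capacity at a node other than the destination. We prove the following.

- One max-flow computation gives a DAG with mean backlog at most $(n-1)Z^*+2n^2C$ (Theorem 1).
- At every load, there are networks and two-valued arrival distributions on which every algorithm that eventually stops reversing links loses a factor $(1-o(1))n$ against unrestricted backpressure (Theorem 2).
- For every $n\ge3$ and every arrival distribution with positive variance and finite third moment, including the Poisson distribution, there are two-hop networks on which the loss of the best DAG tends to $n-1$ as $\epsilon\to0$ (Corollary 1).
- On these networks, for $2\le\alpha\le(n-1)/2$ and $\epsilon\to0$, the least rate of DAG changes that achieves backlog $\alpha Z^*$ is $\epsilon^2/(\alpha\sigma)^2$, up to absolute constants (Theorems 3 and 4).

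## 2. System Model and Definitions

### 2.1 Network model

The network is an undirected graph $G=(N,E)$ with $n\ge3$ nodes, link capacities $c_{uv}$, a source $s$ and a destination $d$. Let $V=N\setminus\{d\}$ and $C=\max_{v\in V}\sum_u c_{uv}$. For $S\subseteq V$, let $\operatorname{cut}(S)$ be the total capacity of the links with exactly one end in $S$. A DAG $D$ is an acyclic orientation of $E$, and $\operatorname{cap}_D(S)$ is the total capacity of its links that leave $S$.

The arrivals $A(t)\ge0$ at $s$ are i.i.d. with mean $\lambda$ and variance $\sigma^2\in(0,\infty)$. Let $f$ be the max-flow from $s$ to $d$. We assume $\lambda<f$, and note that $f\le C$. The *load* is $\lambda/f$. We write
$$\epsilon=f-\lambda,\qquad \theta=\frac{\epsilon}{n-1},\qquad Z^*=\frac{\sigma^2}{2\epsilon}.$$

For $x\in\mathbb R^V$ we put $x(S)=\sum_{v\in S}x_v$ and $x_d=0$. Norms are Euclidean, and $e_s$ is the unit vector of the source.

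### 2.2 Queue equations

Node $v$ has backlog $Q_v(t)$, with $Q(0)=0$. In slot $t$, a permitted link $(u,v)$ is *active* if $Q_u(t)>Q_v(t)$. Only active links carry traffic. A node fills all its active links if it has enough backlog. Otherwise it splits its backlog among them, within their capacities. Traffic is divisible, and the splitting rule is arbitrary except in Theorem 4.

We will repeatedly use the following consequence of these rules.

> **(P)** If $Q_u(t)>Q_v(t)$ and $Q_u(t)\ge C$, then $(u,v)$ carries $c_{uv}$ if it is permitted, and nothing moves from $v$ to $u$.

Let $z_v(t)$ be the amount that $v$ sends minus the amount it receives from its neighbors, so $|z_v(t)|\le C$. Put $w(t)=\lambda e_s-z(t)$ and $\xi(t)=A(t)-\lambda$. Then
$$Q(t+1)=Q(t)-z(t)+A(t)e_s=Q(t)+w(t)+\xi(t)e_s.\tag{1}$$
Decisions in slot $t$ may use the past and independent randomness, but not $A(t)$. We write $\mathbb E_t$ for the expectation given the past and these decisions.

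*Unrestricted backpressure* (BP) permits both directions of every link. A *DAG policy* chooses a DAG $D(t)$ in each slot and permits only its links. It is *convergent* if, almost surely, $D(t)$ changes finitely many times.

For a process $X$, let $\operatorname{avg}[X]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X(t)$. The total backlog is $Z(t)=\sum_vQ_v(t)$. As in [1], we measure delay by the mean backlog $\bar Z=\operatorname{avg}[Z]$. We denote it by $\bar Z_{\rm BP}$ under BP and by $\bar Z_D$ under a fixed DAG $D$. The *reversal rate* of a DAG policy is
$$r=\operatorname{avg}\big[1_{\{D(t+1)\ne D(t)\}}\big].$$

LFBP is a DAG policy for every choice of its thresholds. If its detection periods are at least $T$, then $r\le1/T$. Every convergent policy has $r=0$, by bounded convergence.

### 2.3 Properties of the single-queue benchmark

Let $W(0)=0$ and $W(t+1)=(W(t)-f)^++A(t)$. The following lemma is standard.

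**Lemma 1.** *Every routing policy has $Z(t)\ge W(t)$ for all $t$. Moreover, $Z^*\le\operatorname{avg}[W]\le Z^*+\lambda$.*

**Proof of Lemma 1.** The source side of a min-cut receives all arrivals and releases at most $f$ per slot. By induction its backlog is at least $W(t)$.

The process $(W(t)-f)^+$ obeys Lindley's recursion with increments $A(t)-f$. By Kingman's identity [14], its mean converges to $(\sigma^2+\epsilon^2-\mathbb EU^2)/(2\epsilon)$. Here $U\in[0,f]$ is the stationary unused service, and $\mathbb EU=\epsilon$. Since $\epsilon^2\le\mathbb EU^2\le f\epsilon$, the limit lies in $[Z^*-\lambda/2,\,Z^*]$. The limit of $\mathbb EW(t)$ is larger by $\lambda$. ∎

## 3. Backlog Upper Bounds

The usual quadratic Lyapunov function gives an error term of order $nC^2/\theta$, which is too large to identify the factor in front of $Z^*$. We use potentials that ignore transfers between nearly equal queues.

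### 3.1 Sets of long queues

For $0\le k\le n-1$, let $g(k)=4C\sum_{j=1}^k(n-j)$. In particular, $g(n-1)=2Cn(n-1)$.

**Lemma 2.** *Let $x\in\mathbb R^V$. If a nonempty set $S$ maximizes $x(S)-g(|S|)$ over all subsets of $V$, then $x_u-x_v\ge4C$ for all $u\in S$ and $v\in N\setminus S$.*

**Proof of Lemma 2.** Let $k=|S|$. Removing $u$ does not improve $S$, so $x_u\ge4C(n-k)$. Adding $v\in V\setminus S$ does not improve it either, so $x_v\le4C(n-k-1)$. The last inequality also holds for $v=d$. ∎

### 3.2 Unrestricted backpressure

Call $G$ *well connected* if $\operatorname{cut}(S)\ge f$ for every nonempty $S\subseteq V$. Both of our examples have this property, and BP is nearly optimal on any such network.

**Lemma 3.** *If $G$ is well connected, then $Z^*\le\bar Z_{\rm BP}\le Z^*+2n^2C$.*

**Proof of Lemma 3.** Let $M(x)=\max_{S\subseteq V}[x(S)-g(|S|)]$, and let $S$ attain the maximum at $x=Q(t)-z(t)$. If $S$ is empty, then $M(x)=0$. Otherwise Lemma 2 gives $Q_u(t)-Q_v(t)\ge2C$ for all $u\in S$ and $v\notin S$. By (P), the net outflow of $S$ in slot $t$ is $\operatorname{cut}(S)\ge f$, so $M(x)\le M(Q(t))-f$. In both cases,
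$$M(Q(t+1))\le\big(M(Q(t))-f\big)^++A(t).$$
Hence $M(Q(t))\le W(t)$ for all $t$. Taking $S=V$ gives $Z(t)\le W(t)+2Cn(n-1)$. Lemma 1 and $\lambda\le C$ complete the proof. ∎

### 3.3 Choice of the DAG

We choose the DAG as if every node had a small demand of its own. Let $b_v=\theta+\lambda1_{\{v=s\}}$ for $v\in V$, so that $b(V)=f$.

**Lemma 4.** *One max-flow computation yields a DAG $D$ and a set $X\subseteq V\setminus\{s\}$ such that no link of $D$ enters $X$, and $\operatorname{cap}_D(S)\ge b(S)$ for all $S\subseteq V\setminus X$.*

**Proof of Lemma 4.** Add a new source with an arc of capacity $b_v$ to each $v\in V$. Take a maximum flow from it to $d$ that has no directed cycles. Let $X\subseteq V$ be the set of nodes reachable from the new source in the residual network. All links between $X$ and $N\setminus X$ are saturated away from $X$, and each $v\in V\setminus X$ receives its full supply $b_v$.

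If $X$ is nonempty, one of its supply arcs is unsaturated. Then $\operatorname{cut}(X)<b(X)\le f$, so $s\notin X$.

List the nodes of $X$ first and the other nodes next, each group in a topological order of the flow. Direct every link forward in this list. No link enters $X$, and the flow uses only links of this DAG. The flow leaving any $S\subseteq V\setminus X$ is at least $b(S)$. ∎

We use two facts about the projection $\Pi$ onto a closed convex set [15]. The maps $x\mapsto\Pi x$ and $x\mapsto x-\Pi x$ are 1-Lipschitz. The function $\frac12\|x-\Pi x\|^2$ is convex, with gradient $x-\Pi x$.

**Theorem 1.** *For every network and all i.i.d. arrivals with $\lambda<f$ and finite variance, the DAG $D$ of Lemma 4 satisfies*
$$\bar Z_D\le(n-1)Z^*+2n^2C.$$

**Proof of Theorem 1.** Let $\Pi$ be the projection onto the polyhedron
$$\{p\in\mathbb R^V:\ p(S)\le g(|S|)\text{ for all }S\subseteq V\}.$$
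Put $y(x)=x-\Pi x$ and $\Phi(x)=\frac12\|y(x)\|^2$.

The vector $y=y(x)$ lies in the normal cone at $p=\Pi x$. It is therefore a nonnegative combination of indicator vectors of sets with $p(S)=g(|S|)$, and in particular $y\ge0$. If $y_u>y_v$ for some $u,v\in N$, one of these sets contains $u$ and not $v$. That set maximizes $p(S)-g(|S|)$, so Lemma 2 gives
$$y_u>y_v\ \Longrightarrow\ x_u-x_v>4C.\tag{2}$$

Fix a slot and $\tau\in[0,1]$, and let $y=y(Q+\tau w)$. We have $|w_u-w_v|\le3C$ for all $u,v\in N$. By (2), $y_u>y_v$ implies $Q_u-Q_v>C$. The queues in $X$ are always empty, so taking $v=d$ shows that $y$ vanishes on $X$. Property (P) and Lemma 4 now give
$$\langle y,z\rangle=\sum_{(u,v)\in D}c_{uv}(y_u-y_v)^+=\int_0^\infty\operatorname{cap}_D(\{v:y_v>h\})\,dh\ \ge\ \langle y,b\rangle .$$
Thus $\langle y,w\rangle\le-\theta\,y(V)$. Also,
$$y(V)\ge Z-(n-1)C-g(n-1)\ge Z-2n^2C.$$
Integrating over $\tau$ gives $\Phi(Q+w)\le\Phi(Q)-\theta(Z-2n^2C)$.

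The gradient of $\Phi$ is 1-Lipschitz and $\xi(t)$ has mean zero. Hence (1) yields
$$\mathbb E_t\Phi(Q(t+1))\le\Phi(Q(t))-\theta\big(Z(t)-2n^2C\big)+\sigma^2/2 .$$
Summing over $t$, with $\Phi\ge0$ and $\Phi(0)=0$, gives $\bar Z_D\le\sigma^2/(2\theta)+2n^2C$. ∎

## 4. Lower Bound at Every Load

### 4.1 The network

Fix a load $\rho\in(0,1)$ and positive integers $J$ and $K>J/\rho$. Let $n\ge K+2$, and put
$$\lambda_0=\frac{\rho K-J}{1-\rho},\qquad \ell=\Big\lfloor\frac{n-2}{K}\Big\rfloor .$$

Join $s$ to $d$ by a link of capacity $\lambda_0$ and by $K$ internally disjoint paths. The paths share the other $n-2$ nodes, called relays, with $\ell$ or $\ell+1$ on each. On the $k$th path, the link at $d$ has capacity 1 and every other link has capacity $(\lambda_0+K)(J+1)^k$. We call the latter number the *width* of the path.

The wide links form a spanning tree of $V$, and $\operatorname{cut}(V)=\lambda_0+K$. Thus $f=\lambda_0+K$ and the network is well connected. The value of $C$ is bounded independently of $n$.

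The arrivals are $A(t)=\lambda_0+B\,I(t)$, where $B>J$ and $I(t)$ is Bernoulli with mean $p=J/B$. Then $\lambda=\lambda_0+J=\rho f$, $\epsilon=K-J$ and $\sigma^2\le JB$. By Lemma 3,
$$\bar Z_{\rm BP}\le\frac{JB}{2(K-J)}+2n^2C.\tag{3}$$

### 4.2 Backlog on the widest paths

A stable DAG must use at least $J$ paths. If the widest of them had short queues, it would take most of each burst. It can deliver only one unit per slot and cannot return anything, so its queues rise until it refuses most of the traffic. The same then happens to the next widest path. The following lemma quantifies this.

**Lemma 5.** *Let $\eta=1/J+1/\ell$ and $\beta=(3\ell+1)C$. On this network, every convergent policy has*
$$\bar Z\ge\frac{\ell JB}{2}\Big[2-(1+\eta)\Big(1+\frac1J\Big)\Big]-\ell J\beta.\tag{4}$$

**Proof of Lemma 5.** By Fatou's lemma, it suffices to prove the bound almost surely for $\liminf_T\frac1T\sum_{t<T}Z(t)$. Fix a sample path on which this quantity is finite, and let $T\to\infty$ along a sequence that attains it. Since $Z$ rises by at most $\lambda_0+B$ per slot, $Z(T)=O(\sqrt T)=o(T)$ along this sequence. We consider only slots after the last change of DAG.

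*Open paths.* Call a path *open* if all its links point toward $d$. Traffic sent from $s$ into any other path never leaves that path. If $F_0(t)$ is the amount of such traffic in slot $t$, then $\sum_{t<T}F_0(t)=o(T)$. Traffic arrives at rate $\lambda_0+J$ almost surely, so at least $J$ paths are open. Number the open paths in decreasing order of width, and let $q_j(t)$ be the mean backlog of the relays on path $j$.

Consider consecutive relays $u,v$ on an open path of width $\gamma$. While $Q_u-Q_v>\gamma$, the link $(u,v)$ carries $\gamma$, so $Q_u$ does not rise and $Q_v$ does not fall. This cannot last forever, since $\gamma>1$ and $Z(T)=o(T)$. When $Q_u-Q_v\le\gamma$, the difference rises by at most $2\gamma$ in a slot. Hence $Q_u-Q_v\le3\gamma$ from some slot on.

It follows that the first relay of path $j$ eventually holds at most $q_j+3\ell C$. By (P), for all large $t$,
$$Q_s(t)>q_j(t)+\beta\ \Longrightarrow\ \text{the first link of path } j \text{ is filled in slot } t.\tag{5}$$

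*The $j$ widest open paths.* Fix $j\le J$. Let $F(t)$ be the amount sent from $s$ into paths $1,\dots,j$, and define
$$m(t)=\min_{i\le j}q_i(t),\qquad Y(t)=\big(Q_s(t)-m(t)-\beta\big)^+ .$$
Then $Y(t+1)=(x(t)+BI(t))^+$, where
$$x(t)=Q_s(t)-z_s(t)+\lambda_0-m(t+1)-\beta .$$

We claim that, for large $t$,
$$x(t)^+\ge Y(t)-(1+\eta)F(t)-F_0(t).\tag{6}$$
This is clear if $Y(t)=0$. Otherwise (5) shows that $F(t)$ is at least the width of path $j$. Successive widths differ by a factor of at least $J+1$, so the narrower open paths together receive at most $F(t)/J$. The direct link carries at most $\lambda_0$, and $m$ rises by at most $F(t)/\ell$. This proves (6).

Since $x(t)\ge-m(t+1)-\beta$, we obtain
$$Y(t+1)\ge Y(t)-(1+\eta)F(t)-F_0(t)+I(t)\big(B-\beta-m(t+1)\big)^+.\tag{7}$$

*Averaging.* For each fixed set of paths, the factor multiplying $I(t)$ is bounded and is determined before $I(t)$ is drawn. There are finitely many such sets. By the strong law for martingales with bounded increments, we may almost surely replace $I(t)$ by $p$ when summing (7), at a cost of $o(T)$.

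We have $Y(T)\le Z(T)=o(T)$. The $j$ paths deliver at most $j$ per slot, so $\sum_{t<T}F(t)\le jT+o(T)$. Summing (7) and using $q_j\ge m$ gives
$$\frac1T\sum_{t<T}q_j(t)\ge B\Big(1-(1+\eta)\frac jJ\Big)-\beta-o(1).$$
Finally, $Z\ge\ell\sum_{j\le J}q_j$, and summing over $j$ gives (4). ∎

**Theorem 2.** *For every $\rho\in(0,1)$ and $\delta>0$ there are constants $n_0$ and $C_1$ with the following property. For each $n\ge n_0$, there are an $n$-node network with $C\le C_1$ and a two-valued arrival distribution of load $\rho$ on which every convergent policy has*
$$\bar Z\ge(1-\delta)\,n\,\bar Z_{\rm BP}.$$

**Proof of Theorem 2.** As $B\to\infty$, the ratio of the bound (4) to the bound (3) tends to
$$\Lambda=\ell(K-J)\big[2-(1+\eta)(1+1/J)\big].$$
For fixed $J$ and $K$, the ratio $\Lambda/n$ tends to $(1-J/K)\big(2-(1+1/J)^2\big)$ as $n\to\infty$. Choose $J$ and then $K$ so that this limit exceeds $1-\delta$. Then $\Lambda>(1-\delta)n$ for all large $n$, and for each such $n$ we choose $B$ large enough. ∎

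The proof counts only traffic on paths that lead to $d$. The loss therefore does not come from packets stranded at dead ends.

## 5. Reversal Rate Analysis

Theorem 2 uses large bursts and assumes that the reversals stop. In heavy traffic we can drop both conditions and obtain the exact factor for each $n$.

Fix $n\ge3$ and an arrival distribution with positive variance and finite third moment. In this section and the appendix, constants in $O(\cdot)$ depend only on $n$ and this distribution.

For $0<\epsilon\le1$, the network $G_\epsilon$ consists of $s$, $d$ and $n-2$ relays. The link $\{s,d\}$ has capacity $\lambda+\theta$. Each relay is joined to $d$ by a link of capacity $\theta$, and to $s$ by a *spoke* of capacity $c=\lambda+1$. The max-flow is $\lambda+\epsilon$, the network is well connected, and $C\le C_0:=(n-1)c$. By Lemma 3,
$$\bar Z_{\rm BP}=Z^*+O(1).\tag{8}$$

### 5.1 Lower bound

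Random arrivals add about $\sigma^2/2$ per slot to $\frac12\|Q\|^2$. The links into $d$, net of the mean arrivals, remove at most about $\theta Z$. The remainder must be removed by traffic on the spokes, and we show that this requires reversals.

For a DAG $D$, let
$$\mathcal K_D=\{x\in\mathbb R^V:\ x_u\le x_v\text{ for every spoke }(u,v)\text{ of }D\}.$$
A state lies in this cone exactly when no spoke is active. Call slot $t$ *quiet* if both $Q(t)$ and $Q(t+1)$ lie in $\mathcal K_{D(t)}$. When reversals are rare, nearly all slots are quiet.

**Lemma 6.** *Consider a DAG policy on $G_\epsilon$ with $\bar Z<\infty$, and let $\zeta=\epsilon+r+\sqrt{r\bar Z}$. Then $\operatorname{avg}[\|w\|^2]=O(\zeta)$ and $\operatorname{avg}[1_{\{t\text{ is not quiet}\}}]=O(\zeta)$.*

The proof is given in Appendix A. With it we can state the balance described above.

**Lemma 7.** *Under the assumptions of Lemma 6, for every $H>0$,*
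$$\frac{\sigma^2}{2}\le\Big(\theta+\frac{\sigma^2}{H}\Big)\bar Z+\frac{rH^2}{6}+O\Big(\zeta+\zeta^{1/3}+\frac1H\Big).\tag{9}$$

**Proof of Lemma 7.** Let $\Pi_D$ be the projection onto $\mathcal K_D$. The function $\Gamma_D(x)=\frac12\|\Pi_Dx\|^2$ is half the squared distance to the polar cone [15]. It is therefore convex, with gradient $\Pi_Dx$. Let $\mu(a)=\min\{1,a/H\}$, and define
$$\Psi_D(x)=\int_0^{\|\Pi_Dx\|}a\,(1-\mu(a))\,da .$$
Then $0\le\Psi_D\le H^2/6$, and $\Gamma_D-\Psi_D$ has gradient $\mu(\|\Pi_Dx\|)\,\Pi_Dx$.

Fix a slot. Write $D=D(t)$, $x=Q(t)$, $\Delta=Q(t+1)-x$, $y=\Pi_Dx$ and $a=\|y\|$. Since $\Gamma_D$ is convex and equals $\frac12\|\cdot\|^2$ on $\mathcal K_D$,
$$\Gamma_D(x+\Delta)-\Gamma_D(x)\ge\langle y,\Delta\rangle+\tfrac12\|\Delta\|^2\,1_{\{t\text{ is quiet}\}}.\tag{10}$$

For $\tau\in[0,1]$, let $y'=\Pi_D(x+\tau\Delta)$ and $a'=\|y'\|$. Checking the cases $a\le H$ and $a>H$ shows that $a|\mu(a')-\mu(a)|\le\mu(a)|a'-a|$. Consequently,
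$$\|\mu(a')y'-\mu(a)y\|\le(\mu(a')+\mu(a))\|y'-y\|\le2\tau\|\Delta\|\Big(\mu(a)+\frac{\|\Delta\|}{H}\Big).$$
Integrating over $\tau$ bounds the increment of $\Gamma_D-\Psi_D$ from above. Subtracting that bound from (10) gives
$$\begin{aligned}\Psi_D(x+\Delta)-\Psi_D(x)\ge{}&(1-\mu(a))\langle y,\Delta\rangle+\tfrac12\|\Delta\|^2\,1_{\{t\text{ is quiet}\}}\\&-\mu(a)\|\Delta\|^2-\|\Delta\|^3/H .\end{aligned}\tag{11}$$

The cone $\mathcal K_D$ contains all constant vectors, so $y(V)=x(V)=Z(t)$. It is closed under taking positive parts and $x\ge0$, so $y\ge0$. In particular, $a\le Z(t)$.

Traffic on a spoke $(u,v)$ contributes a nonnegative multiple of $y_v-y_u\ge0$ to $\langle y,w\rangle$. The mean arrivals and the links into $d$ together contribute at least $-\theta y(V)$. Hence $\langle y,w\rangle\ge-\theta Z(t)$.

By (1), $\mathbb E_t\Delta=w$, $\mathbb E_t\|\Delta\|^2=\sigma^2+\|w\|^2$ and $\mathbb E_t\|\Delta\|^3=O(1)$. Let $\pi_t$ be the probability that slot $t$ is not quiet. Hölder's inequality gives $\mathbb E[\|\Delta\|^21_{\{t\text{ is not quiet}\}}]=O(\pi_t^{1/3})$. The right side of (11) therefore has expectation at least
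$$\frac{\sigma^2}{2}-\Big(\theta+\frac{\sigma^2}{H}\Big)\mathbb EZ(t)-\mathbb E\|w(t)\|^2-O\Big(\pi_t^{1/3}+\frac1H\Big).$$

A change of DAG lowers $\Psi$ by at most $H^2/6$. The process $\Psi_{D(t)}(Q(t))$ is bounded, so its increments average to zero. Averaging over $t$ and applying Jensen's inequality and Lemma 6 proves (9). ∎

**Theorem 3.** *Let the arrivals have positive variance and finite third moment, and fix $1\le\alpha<n-1$. If DAG policies on $G_\epsilon$ satisfy $\bar Z\le\alpha Z^*$ along a sequence $\epsilon\to0$, then along that sequence*
$$\liminf\frac{r}{\epsilon^2}\ \ge\ \frac{4}{9\alpha^2\sigma^2}\Big(1-\frac{\alpha}{n-1}\Big)^3 .$$

**Proof of Theorem 3.** Suppose that $r\le\kappa\epsilon^2$ along a subsequence, for a constant $\kappa$. Then $\zeta\to0$. Apply (9) with $H=h/\epsilon$, divide by $\sigma^2/2$ and pass to the limit. With $u=1-\alpha/(n-1)$, we get
$$u\le\frac{\alpha\sigma^2}{h}+\frac{\kappa h^2}{3\sigma^2}\qquad\text{for every }h>0 .$$
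The choice $h=3\alpha\sigma^2/(2u)$ gives $\kappa\ge4u^3/(9\alpha^2\sigma^2)$. ∎

**Corollary 1.** *For the same arrivals, as $\epsilon\to0$, DAG policies on $G_\epsilon$ with $r=o(\epsilon^2)$ have $\bar Z\ge(n-1-o(1))\bar Z_{\rm BP}$. Moreover,*
$$\lim_{\epsilon\to0}\ \sup_G\ \min_D\ \frac{\bar Z_D}{\bar Z_{\rm BP}}=n-1,$$
*where $G$ ranges over the $n$-node networks with max-flow $\lambda+\epsilon$ and $C\le C_0$.*

**Proof.** The first claim follows from Theorem 3 and (8). It covers fixed DAGs, which gives the lower bound on the limit. By Theorem 1 and Lemma 1, every network in the class has a DAG with ratio at most $n-1+2n^2C_0/Z^*$. ∎

In particular, LFBP loses this factor on $G_\epsilon$ whenever its detection periods are long compared with $\epsilon^{-2}$, whatever its thresholds and initial DAG.

### 5.2 A matching policy

Let all links at $d$ point to $d$. Let $D_{\rm in}$ direct all spokes toward $s$, and let $D_{\rm out}$ direct them away from $s$. A node that cannot fill its active links splits its backlog in proportion to their capacities. By symmetry, all relays then have the same backlog $q(t)$.

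The policy starts with $D_{\rm in}$. At the start of each slot it switches to $D_{\rm out}$ if $Q_s-q\ge H$, switches to $D_{\rm in}$ if $Q_s-q\le0$, and otherwise keeps its DAG.

**Theorem 4.** *Fix $\alpha>1$ and let $H=(\alpha-1)Z^*-(5n+2)C_0$. For all sufficiently small $\epsilon$, this policy on $G_\epsilon$ has*
$$\bar Z\le\alpha Z^*\qquad\text{and}\qquad r\le\frac{(8+o(1))\,\epsilon^2}{(\alpha-1)^2\sigma^2}.$$

The proof is given in Appendix B. For $2\le\alpha\le(n-1)/2$, Theorems 3 and 4 place the least possible reversal rate between $1/18-o(1)$ and $32+o(1)$ times $\epsilon^2/(\alpha\sigma)^2$.

## 6. Conclusion

For one commodity with i.i.d. arrivals, a well-chosen DAG keeps the backlog of backpressure within a factor $n-1$ of the optimum, up to an additive $2n^2C$. No choice of DAG improves this factor in the worst case, even where unrestricted backpressure is nearly optimal. On our heavy-traffic examples, the loss can be avoided only by continuing to reverse links.

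These results are consistent with the gains observed in [1] for Poisson traffic at light and moderate load. There $Z^*$ is small compared with the additive terms, which we do not try to optimize. Our lower bounds concern backpressure on a DAG and do not extend to other loop-free forwarding rules. Two questions remain open: the least reversal rate needed on general networks, and the price of loop-free routing with several commodities.

## Appendix

### A. Proof of Lemma 6

*Unused capacity.* The backlog falls by at most $f$ per slot. If $\mathbb EZ(T)$ grew linearly along a sequence of times, $\bar Z$ would therefore be infinite. Hence $\mathbb EZ(T)=o(T)$. Let $U(t)\ge0$ be the unused capacity of the links at $d$ in slot $t$. Then $\sum_{t<T}\mathbb EU(t)=\epsilon T+\mathbb EZ(T)$, so $\operatorname{avg}[U]=\epsilon$.

*Traffic on the spokes.* Let $F_{\rm in}(t)$ and $F_{\rm out}(t)$ be the total spoke traffic toward and away from $s$, and let $F=F_{\rm in}+F_{\rm out}$. Fix $h>0$ and a maximal run of slots with the same DAG. During the run, relays whose spokes point to $s$ receive nothing. From the first slot of the run with $Z\le h$ until the run ends, they therefore send at most $h$ in total. In each earlier slot of the run, $F_{\rm in}\le C_0\le C_0Z/h$. Thus
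$$\operatorname{avg}[F_{\rm in}]\le\inf_{h>0}\big(rh+C_0\bar Z/h\big)=2\sqrt{C_0r\bar Z}.$$

Conservation at the relays gives $\sum_{t<T}F_{\rm out}(t)\le\sum_{t<T}F_{\rm in}(t)+\epsilon T+Z(T)$. Hence $\operatorname{avg}[F]=O(\zeta)$. Since
$$\sum_v|w_v|\le2F+U+\epsilon=O(1),$$
both $\operatorname{avg}[|w_s|]$ and $\operatorname{avg}[\|w\|^2]$ are $O(\zeta)$.

*Short source queues.* The variable $\xi$ is bounded below, has mean zero and is not constant. So $\mathbb Ee^{-\xi}=1+\nu$ for some $\nu\in(0,\infty)$. By (1) and $e^{-w_s}\ge1-|w_s|$,
$$\mathbb E_te^{-Q_s(t+1)}\ge(1+\nu)\big(e^{-Q_s(t)}-|w_s(t)|\big).$$
Averaging gives $\nu\operatorname{avg}[e^{-Q_s}]\le(1+\nu)\operatorname{avg}[|w_s|]$. Therefore $\operatorname{avg}[1_{\{Q_s<C_0\}}]=O(\zeta)$.

*Quiet slots.* If $Q(t)\notin\mathcal K_{D(t)}$, some spoke is active, and its sender holds at least $Q_s(t)$. By (P), either $Q_s(t)<C_0$ or $F(t)\ge c$. Hence $\operatorname{avg}[1_{\{Q(t)\notin\mathcal K_{D(t)}\}}]=O(\zeta)$. If slot $t$ is not quiet, then this event occurs at $t$ or at $t+1$, or $D(t+1)\ne D(t)$. The lemma follows. ∎

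### B. Proof of Theorem 4

Take $\epsilon$ small enough that $H>4C_0$, and let $R=Q_s-q$. Slots that use $D_{\rm in}$ have $R<H$, and slots that use $D_{\rm out}$ have $R>0$.

In one slot $R$ falls by at most $2C_0$. If $R<-C_0$, then $D_{\rm in}$ is in use and every relay sends $c$ to $s$, while $s$ sends at most $\lambda+\theta\le c$. In that case $R$ does not fall. Hence $R\ge-3C_0$ at all times.

*Backlog.* We claim that $d$ receives $f$ in slot $t\ge1$ whenever
$$Z(t)-A(t-1)>H+5nC_0.\tag{12}$$
If (12) holds, then $Z(t-1)=R(t-1)+(n-1)q(t-1)>H+5nC_0$. There are two cases.

- If $q(t-1)\ge5C_0$, then $Q_s(t-1)\ge2C_0$. Every queue in $V$ is then at least $C_0$ in slot $t$, and (P) applies.
- Otherwise $R(t-1)>H+5C_0$. Slots $t-1$ and $t$ then both use $D_{\rm out}$ and have $Q_s\ge C_0$. Each relay receives $c\ge\theta$ in slot $t-1$ and fills its only outgoing link in slot $t$. The direct link is also filled.

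This proves the claim. In a slot where $d$ receives $f$, the difference $Z-W$ does not increase. In any other slot, either $t=0$ or (12) fails. Since $W(t)\ge A(t-1)$, we then have $Z(t)-W(t)\le H+5nC_0$, and the difference increases by at most $f$. So $Z\le W+H+5nC_0+f$ at all times, and Lemma 1 gives
$$\bar Z\le Z^*+H+(5n+2)C_0=\alpha Z^*.$$

*Reversal rate.* Write $R(t+1)=R(t)+\omega(t)+\xi(t)$, where $\omega(t)\le3C_0$ is known before the arrivals. If $R(t)\ge C_0$, then $s$ receives nothing from the relays and sends at least $\lambda+\theta$, while each relay loses at most $\theta$. In that case $\omega(t)\le0$. In all cases, therefore, $(R+\omega-4C_0)^+\le(R-4C_0)^+$.

Let $L(t)=\big((R(t)-4C_0)^+\big)^2$. Since $(x+\xi)^+\le|x^++\xi|$, we have $\mathbb E_tL(t+1)\le L(t)+\sigma^2$.

Let $\tilde L(t)$ equal $L(t)$ in slots that use $D_{\rm in}$, and zero in the other slots. At a switch to $D_{\rm in}$ we have $L=0$, and at a switch to $D_{\rm out}$ we have $L\ge(H-4C_0)^2$. Thus
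$$\mathbb E_t\Big[\tilde L(t+1)+(H-4C_0)^2\,1_{\{\text{switch to }D_{\rm out}\text{ at }t+1\}}\Big]\le\tilde L(t)+\sigma^2 .$$
The expected number of switches to $D_{\rm out}$ by time $T$ is therefore at most $\sigma^2T/(H-4C_0)^2$. The two kinds of switch alternate, so
$$r\le\frac{2\sigma^2}{(H-4C_0)^2}=\frac{(8+o(1))\,\epsilon^2}{(\alpha-1)^2\sigma^2}.$$
This completes the proof. ∎
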